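# Neutral but Not Free: The Price of Checkable Evidence Selection in Agent Leaderboards

Claude

*Autonomous unpublished manuscript*

## Abstract

A leaderboard that releases only part of its evidence lets the reporter choose which true comparisons are certified. Li, Liu, and Zhao measure this discretion against a target-blind policy that maximizes coverage, the number of certified comparisons. A reader, however, cannot see whether that policy was followed. We determine, up to absolute constants, how much evidence must be opened when neutrality has to be checkable. We consider $n$ systems with distinct scores, each with $m\ge 8n$ unit-cost bundles of $b$ binary trials, and arbitrary acceptance rules fixed before the outcomes. To match on every ledger the best coverage available from a fraction $\beta\ge2/n$ of the bundles, with all attention gaps at most $\varepsilon\le1/2$, it is necessary and sufficient to open a fraction

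$$\Theta\big(\min\{\beta^{1/2},\ (b\beta^2)^{1/3},\ b\beta/\varepsilon\}\big).$$

For $b>1$, our construction may leave some supported claims unreported. For single-trial bundles, exact neutrality costs $\Theta(\beta^{2/3})$. With sufficiently many such bundles, sequential opening costs $\Theta(\beta^{1/2})$ even when randomized, while a public random seed together with an informed sender costs $\Theta(\beta)$. For sufficiently coarse bundles, a seed does not improve the rate for exact neutrality. These are worst-case results, not measurements of existing benchmarks.

## 1 Introduction

Agent leaderboards often rest on records that cannot all be published. Li et al. (2026) show how to keep a partial release sound: commit to a disclosure frame, and report a comparison only when it survives every completion of the unopened evidence. They also show that soundness leaves discretion. A sender who has seen the ledger can direct a limited budget toward a favored system.

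Their experiments include two alternatives to such a sender. An equal-per-system quota removes the attention gap in one ledger, but it certifies nothing there. A global policy certifies as many claims as possible without reference to a target, but its choice depends on bundles that the reader never sees.

This leaves a design question. Can an acceptance rule, applied only to the released evidence, remove the sender's discretion and retain the coverage of the global policy?

We show that a fixed rule can do so only with a polynomially larger budget, and we find the exponent. Suppose the global policy opens a fraction $\beta$ of the evidence. With single-trial bundles, distinct scores, and at least $8n$ trials for each of $n$ systems, every exactly neutral rule that matches it on all ledgers needs a fraction $\Omega(\beta^{2/3})$. An explicit rule achieves $O(\beta^{2/3})$. Theorem 1 gives the rate for every bundle size and every attention tolerance up to $1/2$, allowing supported claims to go unreported when bundles contain several trials.

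The best rule uses the sender's knowledge of the ledger. The sender chooses which records to show, but every accepted choice certifies the same comparisons. Table 1 shows how this knowledge interacts with randomness. A public seed does not improve the rate of sequential opening. In the hands of an informed sender, it reduces the price of neutrality to a constant factor.

| Selection | No seed | Public seed |
|---|---|---|
| Sequential opening | $\Theta(\beta^{1/2})$ | $\Theta(\beta^{1/2})$ |
| Informed sender under a neutral rule | $\Theta(\beta^{2/3})$ | $\Theta(\beta)$ |

Table 1: Budget fraction needed to match the global policy with no attention gap. Entries assume single-trial bundles, distinct scores, and $m\ge\max\{4n^2,\beta^{-3}\ln 4n\}$. Seeded rules must match with probability at least $1/2$ on each ledger.

## 2 Related Work

**Partial evidence in evaluation.** We take the frame, support test, attention score, and global policy from Li et al. (2026). Their support test builds on partial identification (Manski, 2003; Gao and Zhou, 2026). They optimize the sender's release under a given checker, whereas we optimize over acceptance rules. Kuboyama (2026) separates hindsight certificates from sequential label acquisition when choosing between classifiers, with an asymptotic factor of two in a random model. Halldórsson and de Lima (2020) compare offline, adaptive, and oblivious queries for sorting uncertain values. In both works, the task is to finish a prescribed decision. Here the budget resolves only some comparisons, and the sender's choice among them must be controlled.

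**Limits on disclosure discretion.** Fishman and Hagerty (1990) ask how much freedom a sender should have in choosing which signal to disclose. Glazer and Rubinstein (2004) design persuasion rules under limited verification. Wang (2026) studies consultation and communication costs when a sender can omit matching records. These models evaluate the receiver's decision under a prior. Our requirement is that the certified attention be stable on every ledger.

**Proofs with a unique output.** Exact neutrality is a query-complexity instance of single-valued nondeterministic computation (Hemaspaandra et al., 1996), or pseudo-deterministic proof (Goldwasser et al., 2017). Our lower bounds use the classical principle that a certificate remains valid when unread inputs change (Nisan, 1991). Related sensitivity arguments appear in Goldreich et al. (2013) and in Wang (2026). Our contribution is the tight rates for leaderboard coverage, together with the ledgers and acceptance rules that establish them.

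## 3 Contracts Before Selection

### 3.1 Frame and coverage

There are $n$ systems. Each has $m$ unit-cost bundles of $b$ binary trials, so the common denominator is $N=mb$. A *ledger* assigns each bundle its number of successes. We assume throughout that the totals $T_1,\dots,T_n$ are distinct. The claim universe consists of all ordered pairs.

A *release* $v$ is a set of bundles with their values. For system $j$, let $q_j$, $s_j$, and $f_j$ count its opened bundles, disclosed successes, and disclosed failures. As in Li et al. (2026), $v$ *supports* the claim $a>c$ when

$$s_a+f_c\ge N+1. \tag{1}$$

Fix an integer $k$ with $2\le k\le n$, and put $\beta=k/n$. Let $\mathrm{OPT}_\beta(x)$ be the largest number of claims supported by a release of ledger $x$ with at most $km=\beta nm$ bundles. This is the coverage of the global policy.

A *certificate* is a pair $(v,R)$, where the report $R$ is a set of claims supported by $v$. It is *exhaustive* if $R$ contains all such claims, as in the original checker. If $j$ has $W_j$ wins and $L_j$ losses in $R$, its attention is

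$$I_j(R)=\frac{W_j-L_j}{n-1}. \tag{2}$$

### 3.2 Checkable neutrality

A *contract with budget $\alpha$* is a set of accepted certificates, fixed with the frame. Each opens at most $\alpha nm$ bundles, and every ledger must have at least one accepted certificate. We impose no computational restriction. Quotas and coverage requirements are examples, provided they can always be met. Unauthenticated messages, such as an announced ranking, add no power: count a certificate as accepted if some message makes it pass.

A contract is *$\varepsilon$-neutral* if any two accepted certificates $(v,R)$ and $(v',R')$ for the same ledger satisfy

$$|I_j(R)-I_j(R')|\le\varepsilon\quad\text{for every }j.$$

It *matches $\beta$* if every ledger $x$ has an accepted certificate with $|R|\ge\mathrm{OPT}_\beta(x)$. The *price of neutrality* $P_\varepsilon(\beta)$ is the least budget of an $\varepsilon$-neutral contract that matches $\beta$.

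**Worked example.** The obstruction is visible in the AssistantBench frame of Li et al. (2026), which has 15 systems, 33 records in $[0,1]$ per system, and a cap of 247 records. Give every record of system $j$ the value $0.01+10^{-5}j$. All totals lie between $0.33$ and $0.335$, while any 32 records sum to less than $0.33$. A comparison therefore needs both systems fully opened, and at most seven can be.

Take any accepted certificate for this ledger, and choose seven systems that include all fully opened ones. Raise one unopened record of each other system to 1. On the new ledger, opening the seven systems and the eight raised records costs 239 and supports $21+56=77$ claims.

The old certificate is still accepted, and it gives the top eight systems zero attention. Under a 0-neutral contract, none of them can then appear in any accepted report, because the highest one to appear would have only wins. Thus every 0-neutral contract for this frame has a ledger on which it reports at most 21 claims although 77 are available.

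## 4 The Price of Neutrality

### 4.1 A tight rate

**Theorem 1** (Price of checkable neutrality). *Suppose $m\ge8n$ and $0\le\varepsilon\le1/2$. Let*

$$\rho=\min\Big\{\beta^{1/2},\ (b\beta^2)^{1/3},\ \frac{b\beta}{\varepsilon}\Big\}, \tag{3}$$

*omitting the last term when $\varepsilon=0$. Then*

$$\rho/648\le P_\varepsilon(\beta)\le20\rho.$$

*If $b=1$ or $b\ge\beta^{-1/2}$, the upper bound is attained using only exhaustive certificates.*

For single-trial bundles, the price remains $\Theta(\beta^{2/3})$ until the tolerance reaches order $\beta^{1/3}$, and then falls as $\beta/\varepsilon$. For $b\ge\beta^{-1/2}$, even a tolerance of $1/2$ leaves the price at $\Theta(\beta^{1/2})$. In that range, no contract improves by more than a constant factor on fully opening a predetermined panel of systems.

The theorem also shows that the global policy cannot be enforced within a constant multiple of its own budget as $\beta\to0$. A contract that always forced its report would be 0-neutral and would match $\beta$. Proofs appear in Appendix A.

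### 4.2 Why unopened bundles force the price

Start with a ledger on which every comparison requires a constant fraction of both systems' bundles. A release with budget $\alpha$ supports $O(\alpha^2n^2)$ claims and opens only $O(\alpha m)$ bundles of most systems.

We then change only unopened bundles. About $k/2$ systems become *anchors*, with totals $O(\alpha m)$. Most other systems keep their totals but concentrate enough successes to beat every anchor in $O(1+\alpha m/b)$ bundles. The global policy can now certify

$$\Omega\big(n^2\beta\min\{1,b\beta/\alpha\}\big)$$

claims. The old certificate remains acceptable and mentions no anchor. Neutrality therefore limits every accepted report to $O(n^2(\varepsilon\beta+\alpha^2))$ claims. Comparing these counts gives the three terms of Equation 3.

### 4.3 A contract that attains it

We describe the case $\varepsilon=0$. Fix a threshold $t$. The sender fully opens the $2k$ lowest systems with fewer than $t$ successes, or all of them if there are fewer. The sender proves that this list is correct by showing enough successes of every other system, which takes at most $t$ bundles each. The same is done with failures at the top of the leaderboard.

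The witnesses are the sender's choice, but the two lists are determined by the ledger. Their comparisons are at least as numerous as those the global policy gains by opening most of the bundles of extreme systems.

The policy's remaining claims number at most $2k^2mb/t$. A fully opened panel of $O(k\sqrt{mb/t})$ further systems supplies as many. The total budget is

$$O\big(\beta+t/m+\beta\sqrt{mb/t}\big),$$

and the choice $t/m\approx(b\beta^2)^{1/3}$ balances the last two terms.

## 5 Sequential Opening and Public Seeds

A *sequential policy* opens bundles one at a time, using only previously opened values to choose the next, and reports every supported claim. The reader can replay it, so it defines a 0-neutral contract.

A *seeded contract* is a random contract drawn independently of the ledger and announced before the sender acts. Its budget and neutrality requirements must hold for every seed. It matches $\beta$ if, on each ledger $x$, it admits a report of size $\mathrm{OPT}_\beta(x)$ or more with probability at least $1/2$.

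### 5.1 Single trials: a seed helps an informed sender

**Theorem 2** (Foresight and randomness). *Let $b=1$.*

1. *If $m\ge4n^2$, every sequential policy that matches $\beta$, seeded or not, has budget at least $\beta^{1/2}/12$. A fixed panel needs at most $3\beta^{1/2}$.*
2. *If $0<\delta\le1/2$ and $m\ge\beta^{-3}\ln(2n/\delta)$, there is a seeded 0-neutral contract with exhaustive certificates and budget at most $27\beta$ that, on each ledger $x$, reports at least $\mathrm{OPT}_\beta(x)$ claims with probability at least $1-\delta$.*
3. *If $m\ge8n$, every seeded contract that matches $\beta$ has budget at least $\beta/6$.*

The seed and the sender do different jobs. A random sample locates the scores well enough to decide which comparisons should be requested. The sender then supplies the rare successes or failures that sequential opening would be slow to find.

### 5.2 Coarse bundles: a fixed panel is optimal

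**Theorem 3** (Seeds do not help with coarse bundles). *Let $m\ge1$ and $b\ge4nm$. Every seeded 0-neutral contract that matches $\beta$ has budget at least*

$$\tfrac1{17}\min\{\beta^{1/2},\ \beta\sqrt m\}.$$

*A fixed panel matches $\beta$ with budget at most $3\min\{\beta^{1/2},\beta\sqrt m\}$.*

Here one strong bundle can make a system cheap to promote. If that bundle changes the system's attention, then the certificate for the ledger without the strong value must open the same position. Keeping the promotion available at many possible positions costs as much as searching them.

## 6 Discussion

**What should a frame commit to?** Denominators and bounds make a report sound. Neutrality also needs an acceptance rule, because a declared selection objective may be impossible to check. Our results identify suitable rules in three cases: a fixed panel for coarse bundles, verified lists of extreme systems for single trials, and sampling followed by sender-supplied witnesses when trials are plentiful and a seed is available.

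**Interpreting the ordering.** Li et al. (2026) orient their claims by a public ranking, and they also permit the all-ordered-pairs universe used here. Our sender may announce a ranking, but the checker does not take it on trust. If the true ranking were independently authenticated, the rank claims would need no further evidence.

## 7 Conclusion

In uniform binary frames with distinct scores and $m\ge8n$, Equation 3 gives the budget at which a fixed acceptance rule can control attention and preserve optimal coverage. Exact neutrality with single-trial bundles raises the budget from $\beta$ to order $\beta^{2/3}$. No quota or other fixed rule avoids this increase. With enough single-trial bundles, a public seed reduces it to a constant factor.

## 8 Limitations

The bounds concern worst-case ledgers, and their constants are not optimized. They separate the rates only for very small $\beta$. The worked example uses a real frame with constructed values. We do not treat tied scores, unequal costs, or restricted claim universes.

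For $1<b<\beta^{-1/2}$, our contracts may mark a supported claim unresolved. We have not shown that the same upper bound holds with exhaustive certificates, although the lower bound covers both conventions. The contract achieving $b\beta/\varepsilon$ permits optimal coverage but does not force it, and its matching certificate uses an optimal global release. The seeded price between the regimes of Theorems 2 and 3 remains open.

## 9 Ethical Considerations

All ledgers in this paper are synthetic, and nothing here suggests misconduct by a benchmark operator. Neutrality in our sense limits the sender's influence on attention. It does not give all systems equal exposure. Panel orders should therefore be fixed before outcomes are known, and seeds should be drawn after the ledger is committed.

## References

- Michael J. Fishman and Kathleen M. Hagerty. 1990. The optimal amount of discretion to allow in disclosure. *Quarterly Journal of Economics*, 105(2).
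- Shanshan Gao and Liyi Zhou. 2026. Can agent benchmarks support their scores? Evidence-supported bounds for interactive-agent evaluation. arXiv:2605.10448.
- Jacob Glazer and Ariel Rubinstein. 2004. On optimal rules of persuasion. *Econometrica*, 72(6).
- Oded Goldreich, Shafi Goldwasser, and Dana Ron. 2013. On the possibilities and limitations of pseudodeterministic algorithms. In *Innovations in Theoretical Computer Science*.
- Shafi Goldwasser, Ofer Grossman, and Dhiraj Holden. 2017. Pseudo-deterministic proofs. arXiv:1706.04641.
- Magnús M. Halldórsson and Murilo S. de Lima. 2020. Query-competitive sorting with uncertainty. arXiv:2012.09475.
- Lane A. Hemaspaandra, Ashish V. Naik, Mitsunori Ogihara, and Alan L. Selman. 1996. Computing solutions uniquely collapses the polynomial hierarchy. *SIAM Journal on Computing*, 25(4).
- Wassily Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301).
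- Tetsuji Kuboyama. 2026. How many labels does model choice need? Certificates and budgets for selective prediction. arXiv:2609.18622.
- Xiaoxuan Li, Bangbang Liu, and Ying Zhao. 2026. Authentic but not neutral: Selective evidence in agent leaderboards.
- Charles F. Manski. 2003. *Partial Identification of Probability Distributions*. Springer.
- Noam Nisan. 1991. CREW PRAMs and decision trees. *SIAM Journal on Computing*, 20(6).
- Yian Wang. 2026. The cost of selective reporting under limited verification. arXiv:2612.21522.

## A Complete Proofs

### A.1 Bounds on coverage

Call a system *heavy* in a release if $q_j>m/2$, and *light* otherwise. A release of at most $Km$ bundles has at most $2K$ heavy systems. By Equation 1, every supported claim $a>c$ satisfies

$$s_a>T_c,\qquad f_c>N-T_a,\qquad q_a+q_c>m,\qquad b(m-q_c)<T_a. \tag{4}$$

The last inequality follows from $b(m-q_c)\le N-f_c<s_a$. Conversely, $s_a>T_c$ suffices when $c$ is fully opened, and $f_c>N-T_a$ suffices when $a$ is fully opened.

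Let $g(e)$ be the number of unordered pairs meeting a fixed set of $\min\{e,n\}$ systems. For an integer $t\ge1$, call $j$ *$t$-extreme* if $T_j<t$ or $N-T_j<t$.

**Lemma 1.** *Consider a release of at most $km$ bundles.*

1. *It supports at most $g(2k)$ claims, and at most $2k\min\{n,km\}$ claims.*
2. *A system that is not $t$-extreme occurs in at most $kmb/t$ supported claims.*
3. *If $e$ systems are $t$-extreme, it supports at most $g(\min\{e,2k\})+2k^2mb/t$ claims.*

*Proof.* Since $q_a+q_c>m$, each supported claim has a heavy member, and both members have an opened bundle. This gives part 1.

If $j$ is not $t$-extreme, Equation 4 shows that any system compared with $j$ discloses more than $t$ successes or more than $t$ failures. That system has more than $t/b$ opened bundles, which gives part 2.

For part 3, at most $g(\min\{e,2k\})$ claims have a heavy extreme member. Every other claim has a heavy member to which part 2 applies. $\square$

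**Lemma 2** (Fixed panel). *A fixed panel gives a 0-neutral contract with exhaustive certificates that matches $\beta$ with budget at most $3\min\{\beta^{1/2},\beta\sqrt m\}$.*

*Proof.* Put $w=\sqrt{k\min\{n,km\}}\ge2$. Fully open the first $M=\lceil2w\rceil+1\le3w$ systems, or all systems if $M>n$. Either all pairs are supported, or $\binom M2\ge2w^2$ are. Lemma 1(1) completes the proof. $\square$

### A.2 The lower bound in Theorem 1

Let an $\varepsilon$-neutral contract with budget $\alpha$ match $\beta$. Throughout, $K=\alpha n$.

**The base ledger.** Let $x$ have all bundle values in $\{0,1\}$ and totals $T_j=\lceil m/4\rceil+j$. Since $m\ge8n$, these lie in $(m/4,m/2]$. By Equation 4, the loser of a supported claim is heavy, and the winner has $q_a\ge s_a>m/4$. Every release of $x$ within the budget therefore supports at most $4K\cdot2K=8K^2$ claims.

Fully opening $k$ systems shows that $\mathrm{OPT}_\beta(x)\ge\binom k2\ge k^2/4$. Hence

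$$\alpha\ge\beta/6. \tag{5}$$

A contract remains valid under a larger budget, and replacing $\alpha$ by $\max\{\alpha,\beta\}$ multiplies it by at most six. It thus suffices to prove $\alpha\ge\rho/108$ when $\alpha\ge\beta$. Since $\rho\le1$, we may also assume $\alpha\le1/72$.

**The modified ledger.** Fix an accepted certificate $(v,R)$ for $x$. Call $j$ *quiet* if $q_j\le8\alpha m$ in $v$. At least $7n/8$ systems are quiet. Since $8\alpha m\le m/9$, no quiet system occurs in $R$.

Choose $r=\lfloor k/2\rfloor$ quiet systems as *anchors*, and call the other quiet systems *partners*. As $r\le n/144$, there are at least $3n/4$ partners. Put

$$h=\lfloor8\alpha m\rfloor+r+1,\qquad d=\lceil h/b\rceil.$$

Because $r+1\le k\le\alpha m$, we have $h\le9\alpha m\le m/8$. Form $y$ by changing only bundles that $v$ leaves unopened.

- For $i=1,\dots,r$, give the unopened bundles of the $i$th anchor values in $\{0,1\}$ so that its total is $\lfloor8\alpha m\rfloor+i$. This requires between $1$ and $m/8$ further successes, and at least $8m/9$ bundles are available.
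- For each partner $j$, place exactly $h$ successes in $d$ unopened bundles. Give its other unopened bundles values in $\{0,1\}$ so that its total remains $T_j$. The required number $T_j-s_j-h$ lies in $(0,m/2]$, and at least $m-m/9-m/8>m/2$ bundles are available.

The totals of $y$ are distinct and at most $m/2$. The anchors have totals below $h$ and are the $r$ lowest systems. The certificate $(v,R)$ is also an accepted certificate for $y$.

**Coverage under the contract.** Let $(v',R')$ be any accepted certificate for $y$. Each anchor has $I_j(R)=0$, so $I_j(R')\ge-\varepsilon$. Sum this inequality over the anchors. Claims between anchors cancel, and no anchor beats a non-anchor. Thus $R'$ has at most $\varepsilon rn$ claims between anchors and non-anchors. It has at most $K^2$ claims among anchors.

In a claim between non-anchors, the loser is heavy in $v'$. The winner satisfies $q_a+h\ge s_a>m/4$, so $q_a>m/8$. There are at most $8K\cdot2K$ such claims. Altogether,

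$$|R'|\le\varepsilon rn+17\alpha^2n^2. \tag{6}$$

**Coverage under the global policy.** Fully open the anchors, at cost at most $km/2$. Opening the $d$ designated bundles of a partner then certifies its win over every anchor. Since $d\le m\le km/2$ and $d\le\max\{1,18\alpha m/b\}$, the remaining budget pays for at least

$$\Big\lfloor\frac{km}{2d}\Big\rfloor\ge\frac{km}{4d}\ge n\min\Big\{1,\frac{b\beta}{72\alpha}\Big\}$$

partners. As at least $3n/4$ partners exist,

$$\mathrm{OPT}_\beta(y)\ge\mu rn,\qquad\mu=\min\Big\{\frac34,\frac{b\beta}{72\alpha}\Big\}. \tag{7}$$

**Comparison.** Matching and Equations 6 and 7 give $(\mu-\varepsilon)r\le17\alpha^2n$.

If $\varepsilon>2\mu/3$, then $\mu<3/4$ because $\varepsilon\le1/2$. Hence $\mu=b\beta/(72\alpha)$, and $\alpha>b\beta/(108\varepsilon)$.

Otherwise $\mu-\varepsilon\ge\mu/3$. Together with $r\ge k/3$, this gives $\beta\mu\le153\alpha^2$. Depending on which term defines $\mu$, either $\alpha^2\ge\beta/204$ or $\alpha^3\ge b\beta^2/11016$. In all cases $\alpha\ge\rho/108$. $\square$

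### A.3 The upper bounds in Theorem 1

We allow system-specific thresholds, since Theorem 2 will need them. Given positive integer *levels* $\sigma_1,\dots,\sigma_n$, call $j$ *short* if $T_j<\sigma_j$. The *lower tail* $D(x)$ consists of the $2k$ short systems with the lowest totals, or of all short systems if there are fewer.

For a set $D$ of at most $2k$ systems, put $\lambda=1+\max_{c\in D}T_c$ if $|D|=2k$, and $\lambda=\infty$ otherwise. A release *proves the lower tail $D$* if all members of $D$ are fully opened and short, and

$$s_j\ge\min\{\sigma_j,\lambda\}\quad\text{for every }j\notin D. \tag{8}$$

These conditions can be checked from the release.

**Lemma 3** (Unique tails). *If a release of $x$ proves $D$, then $D=D(x)$. Conversely, $D(x)$ can be proved by opening its members and at most $\sigma_j$ bundles of each other system $j$.*

*Proof.* If $|D|<2k$, Equation 8 shows that no system outside $D$ is short. If $|D|=2k$, a short system $j\notin D$ has $\min\{\sigma_j,\lambda\}\le T_j<\sigma_j$, so $T_j\ge\lambda$. In both cases $D=D(x)$.

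Conversely, distinctness of the totals gives $T_j\ge\min\{\sigma_j,\lambda\}$ for every $j\notin D(x)$. Open nonzero bundles of $j$ until Equation 8 holds. Each contributes at least one success. $\square$

Exchanging successes and failures defines the *upper tail* $U(x)$, with cutoff $\eta$ in place of $\lambda$. The same lemma applies to it.

For the rest of this subsection, all levels equal an integer $t\le m/4$. Put $E=D(x)\cup U(x)$, $\lambda_0=\min\{t,\lambda\}$, and $\eta_0=\min\{t,\eta\}$. We use three facts.

**(F1)** Both tails can be proved with at most $4km+2tn$ bundles. They are disjoint because $2t\le N$. Hence $|E|\ge\min\{e,2k\}$, where $e$ is the number of $t$-extreme systems. If $|E|<2k$, then $E$ contains all of them.

**(F2)** A release proving both tails resolves every pair meeting $E$. Members of $E$ are fully opened. For $j\notin E$, we have $s_j\ge\lambda_0>T_c$ when $c\in D(x)$, and $f_j\ge\eta_0>N-T_c$ when $c\in U(x)$.

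**(F3)** A supported claim $a>c$ with $a,c\notin E$ requires $s_a>\lambda_0$ and $f_c>\eta_0$. This follows from Equation 4, since $T_c\ge\lambda_0$ and $N-T_a\ge\eta_0$.

**The term $\beta^{1/2}$.** Lemma 2 gives this bound with exhaustive certificates. When $b\ge\beta^{-1/2}$, it is the smallest term of Equation 3.

**The term $\gamma=(b\beta^2)^{1/3}$.** If $\gamma>1/8$, use full disclosure. Otherwise put $t=\lceil\gamma m\rceil$. Since $\gamma m\ge\beta m\ge1$, we have $t\le2\gamma m\le m/4$. Let

$$M=\big\lceil2k\sqrt{mb/t}\,\big\rceil+1.$$

The *panel* consists of the first $M$ systems outside $E$, or all of them if fewer remain. Accept a certificate when:

- it has at most $(4k+M)m+2tn$ bundles, proves both tails, and fully opens the panel; and
- its report consists exactly of the claims on pairs meeting $E$ and on pairs inside the panel.

Such a certificate exists by F1 and F2. By Lemma 3, its report is determined by the ledger, so the contract is 0-neutral. The report either covers all pairs or has size

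$$g(|E|)+\binom M2\ge g(\min\{e,2k\})+\frac{2k^2mb}{t}\ge\mathrm{OPT}_\beta(x),$$

by Lemma 1(3). Using $\beta\sqrt{b/\gamma}=\gamma$ and $2/n\le\beta\le\gamma$, the budget is at most

$$4\beta+2\beta\sqrt{b/\gamma}+2/n+4\gamma\le11\gamma.$$

If $b=1$, also require $s_j=\lambda_0$ and $f_j=\eta_0$ for every system outside $E$ and the panel. Single trials can meet these counts exactly. By F3 no further claim is supported, so the certificate is exhaustive.

**The term $z=b\beta/\varepsilon$.** If $z>1/20$, use full disclosure. Otherwise put $t=\lceil4zm\rceil\le5zm\le m/4$, using $zm\ge1$. Accept a certificate when:

- it has at most $5km+2tn$ bundles and proves both tails;
- it reports a claim on every pair meeting $E$; and
- each system occurs in at most $\varepsilon(n-1)/2$ other reported claims.

The claims meeting $E$ are determined by the ledger. The others contribute between $-\varepsilon/2$ and $\varepsilon/2$ to each $I_j$, so the contract is $\varepsilon$-neutral. Its budget is at most $5\beta+10z\le13z$.

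If $|E|\ge2k$, the tails alone give at least $g(2k)\ge\mathrm{OPT}_\beta(x)$ claims. Otherwise $E$ contains every $t$-extreme system. Add an optimal release $v^*$ of at most $km$ bundles, and report its claims as well. By Lemma 1(2), each system outside $E$ occurs in at most

$$kmb/t\le\varepsilon n/4\le\varepsilon(n-1)/2$$

of these claims. The certificate is therefore accepted, and the contract matches $\beta$.

If $b=1$, restrict the contract to exhaustive certificates. In the first case, show exactly $\lambda_0$ successes and $\eta_0$ failures of each $j\notin E$. In the second, extend $v^*$ so that $s_j=\max\{\lambda_0,s_j^*\}$ and $f_j=\max\{\eta_0,f_j^*\}$ for $j\notin E$. By F3, the added witnesses support no new claim between systems outside $E$. The certificates above are then exhaustive. This completes the proof of Theorem 1. $\square$

### A.4 Sequential policies and seeded contracts

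*Proof of Theorem 2(1).* Give system $j$ exactly $n+j$ successes in uniformly random positions, independently across systems. All totals are at most $2n\le m/2$. By Equation 4, each loser is heavy and each winner discloses more than $n$ successes.

Consider a sequential policy with at most $Km$ openings. Call an opening *early* if at most $m/2$ bundles of that system were opened before it. Conditional on the seed and history, an early opening finds a success with probability at most $4n/m$. The expected number of early successes is thus at most $4nK$.

Every opening of a system that ends up light is early. The number $Z$ of light winners therefore satisfies $\mathbb EZ\le4K$. Coverage is at most $2K(2K+Z)$, so its expectation is at most $12K^2$.

On each such ledger, an informed sender can fully open the $r=\lfloor k/2\rfloor$ lowest systems and show all successes of the others. This costs at most $rm+2n^2\le km$ and supports at least $r(n-r)\ge kn/6$ claims. Matching with probability $1/2$ requires $12K^2\ge kn/12$, so $K/n\ge\beta^{1/2}/12$. Lemma 2 gives the upper bound. $\square$

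*Proof of Theorem 2(2).* Put $\Delta=\beta m\ge1$. The seed selects $\lceil\Delta\rceil$ bundles of each system uniformly without replacement. Let $\hat T_j$ be $m$ times the sample mean.

Hoeffding (1963) shows that the mean of $w$ draws without replacement from a population in $[0,1]$ deviates from the population mean by at least $\theta$ with probability at most $2\exp(-2w\theta^2)$. Therefore

$$|\hat T_j-T_j|<\Delta\quad\text{for all }j \tag{9}$$

fails with probability at most $2n\exp(-2\beta^3m)\le\delta$.

**The contract.** All ties below are broken by a fixed rule. Let $A$ be the $\min\{2k,n\}$ systems with the lowest estimates, and define

$$\varphi(u)=\big|\{c\in A:\hat T_c<u+\Delta\}\big|=\min\big\{2k,\ |\{c:\hat T_c<u+\Delta\}|\big\}.$$

Choose nonnegative integers $u_1,\dots,u_n$ with sum at most $km$ that maximize $\Phi=\sum_j\varphi(u_j)$. Let $D$ be the lower tail for the levels $\sigma_j=u_j+\lceil2\Delta\rceil$.

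Exchanging successes and failures gives $A'$, $\varphi'$, $u'_j$, $\Phi'$, and an upper tail $U$. Put $H=A\cup D\cup A'\cup U$, so $|H|\le8k$. The panel consists of the first $9k$ systems outside $H$, or all of them if fewer remain.

Accept an exhaustive certificate when:

- it opens the sample, proves both tails, and fully opens $H$ and the panel; and
- for every remaining system, $s_j$ equals the larger of its sampled success count and the demand in Equation 8, and $f_j$ satisfies the corresponding condition for failures.

By Lemma 3, such a certificate exists for every ledger and seed. All of its counts $s_j$ and $f_j$ are determined by the ledger and seed, so the contract is 0-neutral. Since $n\Delta=km$, its size is at most

$$n\lceil\Delta\rceil+17km+2\big(km+n\lceil2\Delta\rceil\big)\le27km.$$

**Coverage.** Assume Equation 9. In an optimal release of at most $km$ bundles, system $j$ beats at most

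$$\min\big\{2k,\ |\{c:T_c<s_j^*\}|\big\}\le\varphi(s_j^*)$$

heavy systems. Since $\sum_js_j^*\le km$, at most $\Phi$ claims have a heavy loser. Symmetrically, at most $\Phi'$ have a heavy winner. Thus $\mathrm{OPT}_\beta(x)\le\Phi+\Phi'$.

In an accepted certificate, each $j\notin H$ beats at least $\varphi(u_j)$ members of $H$. Indeed, if $s_j\ge\sigma_j$, it beats every $c$ counted by $\varphi(u_j)$, because $T_c<u_j+2\Delta\le\sigma_j$. Otherwise Equation 8 gives $s_j\ge\lambda$, and $j$ beats all $2k$ members of $D$. Symmetrically, $j$ loses to at least $\varphi'(u'_j)$ members of $H$.

These claims are distinct, and they number at least $\Phi+\Phi'-4k|H|\ge\Phi+\Phi'-32k^2$. Either every system is fully opened, or the panel adds $\binom{9k}2\ge36k^2$ further claims. In both cases the report has at least $\mathrm{OPT}_\beta(x)$ claims. $\square$

*Proof of Theorem 2(3).* The argument for Equation 5 bounds every release of the base ledger, so it applies under every seed. $\square$

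### A.5 Coarse bundles

*Proof of Theorem 3.* Lemma 2 gives the upper bound. For the lower bound, draw the systems independently as follows. Give every bundle of system $j$ the value $n+j$. With probability $1/2$, leave the system *plain*. Otherwise make it *spiked* by adding $2nm$ to one uniformly random bundle.

All values are at most $b$. The totals are distinct, with plain totals in $(nm,2nm]$ and spiked totals in $(3nm,4nm]$. Since every total is at most $b$, Equation 4 shows that every loser is fully opened. A light plain system discloses at most $nm$ successes, so it occurs in no supported claim.

Fix a seed, and let the resulting 0-neutral contract open at most $Km$ bundles. For each ledger, select an accepted certificate with the largest report. Let $Z$ count the spiked systems with positive attention. A light winner is spiked and has no losses, so it is counted in $Z$. The report therefore has at most $K(2K+Z)$ claims.

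To bound $\mathbb EZ$, fix $j$ and condition on all other systems. Let $x^0$ be the ledger in which $j$ is plain, and let $x^i$ have its spike at position $i$. Let $q$ be the number of bundles of $j$ opened by the selected certificate for $x^0$.

At most $2q$ of the ledgers $x^1,\dots,x^m$ give $j$ positive attention. This is immediate if $q>m/2$. Otherwise $j$ has zero attention on $x^0$. For each unopened position $i$, the same certificate is accepted for $x^i$, so neutrality forces zero attention there too.

Each $x^i$ with $i\ge1$ has conditional probability $1/(2m)$, while $x^0$ has probability $1/2$. The conditional probability that $j$ is counted in $Z$ is therefore at most $q/m$, and the conditional expectation of $q_j$ is at least $q/2$. Averaging and summing over $j$ gives

$$\mathbb EZ\le\frac2m\sum_j\mathbb Eq_j\le2K.$$

Expected coverage is thus at most $4K^2$ under every seed.

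An informed sender can fully open the first $r=\lfloor k/2\rfloor$ systems and open the best bundle of each of the next

$$p=\min\{n-r,\lfloor km/2\rfloor\}\ge\tfrac13\min\{n,km\}$$

systems. Each of these $rp$ pairs is resolved whenever its member in the first group is plain and its member in the second is spiked. This has probability $1/4$, so

$$\mathbb E\,\mathrm{OPT}_\beta\ge\frac{k\min\{n,km\}}{36}.$$

Matching with probability at least $1/2$ on every ledger requires $4K^2\ge k\min\{n,km\}/72$. Since $\sqrt{288}<17$, we obtain $K/n\ge\frac1{17}\min\{\beta^{1/2},\beta\sqrt m\}$. $\square$
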